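# When Other Tasks Can Replace Exploration: Minimax Multi-Task Off-Policy Learning for Every Logging Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems log a few interactions with each of many users, so no single user is well explored. Hierarchical models compensate by sharing data among users, but their off-policy guarantees assume a Gaussian task prior and coverage within each task. We remove both assumptions. We study linear bandit tasks whose prior has an unknown shape, and measure the loss against an oracle that knows this prior. For every distribution of non-adaptively logged features, we determine the minimax loss up to a factor that is subpolynomial in the loss itself. It is attained by ridge regression on Hermite tensors. The loss vanishes with the number of tasks $m$ if and only if an algebraic condition, *tangent coverage*, holds. For piecewise polynomial features we obtain a dichotomy: the loss is either $m^{-1+o(1)}$ or bounded away from zero. For general features, every exponent in $(0,1]$ occurs, and so do rates slower than any power of $m$.

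## 1 Introduction

Off-policy learning needs coverage: the logged data must carry information about the actions that a good policy would take. Personalization rarely provides it. A user contributes a handful of observations, often chosen by a deterministic policy, and these span a small subspace of the feature space. The hope is that other users fill the gap.

Hong et al. (2022) formalized this hope with a hierarchical Bayesian model. The error bound of their algorithm, HierOPO, has a *task term*, which an oracle knowing the task prior also pays, and a *hyper-parameter term*, which is the price of learning that prior. The latter is $O(m^{-1/2})$ for $m$ tasks. The analysis assumes that the prior is Gaussian with known covariance and that every task is well explored. This leaves open the question that motivates sharing: *when can data from other tasks replace exploration within a task, and how many tasks does it take?*

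Under a Gaussian prior with known covariance, the dependence between observed and unobserved actions is given in advance. When the prior is unknown, it must be learned from tasks that each reveal only a noisy projection of their parameter. We answer the question in this setting, with three results.

1. **The minimax rate for every logging distribution** (Theorem 1). We lift the hyper-posterior covariance of HierOPO to tensors of all orders and obtain a scalar $v_m$. The minimax price of learning the prior is $v_m^{1+o(1)}$. The upper bound is attained by a closed-form algorithm that does not know the logging distribution. No coverage or margin condition is assumed.
2. **A necessary and sufficient condition for learning** (Theorem 2). The feature subspaces of the logged tasks generate an algebraic variety. The oracle can be matched exactly when the differences between action features are tangent to this variety along the subspace observed in the target task. This can hold when the prior is not identified, and it can fail when the pooled features span the whole space.
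3. **A dichotomy** (Theorem 3). For piecewise polynomial features and arbitrary non-adaptive logging policies, the price is $m^{-1+o(1)}$ whenever it vanishes. Neither the restriction on features nor the $o(1)$ term can be removed (Proposition 4).

## 2 Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors, and $\lambda_1(\cdot)$ for the largest eigenvalue. The symmetric tensors of order $k$ on $\mathbb R^d$ form the space $\mathbb S^k(\mathbb R^d)$, and $\mathrm{sym}$ is the orthogonal projection onto it. A tensor $T\in\mathbb S^k(\mathbb R^d)$ corresponds to the homogeneous polynomial $q_T(t)=\langle T,t^{\otimes k}\rangle$. A matrix $W\in\mathbb R^{n\times d}$ induces a map $W^{\otimes k}:\mathbb S^k(\mathbb R^d)\to\mathbb S^k(\mathbb R^n)$.

There is a finite action set $\mathcal A$ and a feature map with $\phi(x,a)\in\mathbb R^d$ and $\|\phi(x,a)\|\le1$. The value of policy $\pi$ under parameter $\theta$ is $V(\pi;\theta)=\mathbb E[\phi(X,\pi(X))]^\top\theta$, where $X$ is the context at deployment. The *decision space* $D$ is the smallest subspace that almost surely contains all differences $\phi(X,a)-\phi(X,a')$, and $\Pi$ is the orthogonal projection onto $D$. We assume $D\neq\{0\}$, since otherwise all policies have the same value.

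There are $m\ge2$ logged tasks $s=1,\dots,m$ and a target task $s=0$. Their parameters are generated as
$$\mu_*\sim\mathcal N(\mu_q,\Sigma_q),\qquad \xi_s\sim P,\qquad \theta_s\mid\mu_*,\xi_s\sim\mathcal N(\mu_*+\xi_s,\Sigma_0),$$
with independent draws across tasks. Here $\Sigma_q\succ0$, and $\Sigma_0\succeq0$ is known. The *shape* $P$ is an unknown distribution on the ball $\{\|\xi\|\le R\}$, where $R>0$. The choice $P=\delta_0$ is the model of Hong et al. (2022). The choice $\Sigma_0=0$ allows any bounded task prior.

Task $s$ has a *design* $\Phi_s\in\mathbb R^{n\times d}$, whose rows are the features of its logged context-action pairs. Tasks with fewer than $n$ observations are padded with zero rows. The rewards are $Y_s\sim\mathcal N(\Phi_s\theta_s,\sigma^2I_n)$ with known $\sigma>0$. The designs $\Phi_1,\dots,\Phi_m$ are i.i.d. from an unknown *logging distribution* $\nu$, independently of the parameters and noise. We place no other restriction on $\nu$. In particular, logging policies may be deterministic and may vary across tasks.

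The target design $\Phi_0$ is fixed and arbitrary. A logged task can serve as the target by conditioning on its design. We write $L_s$ for the row space of $\Phi_s$.

The *oracle* knows $\mu_*$ and $P$. It plays the policy $\pi_P$ that is greedy for $\eta=\mathbb E[\theta_0\mid\mu_*,Y_0]$, which maximizes its expected value. A learner maps the data of all tasks to a policy $\hat\pi$. We study the *minimax excess suboptimality*
$$\mathcal R_m=\inf_{\hat\pi}\ \sup_P\ \mathbb E\big[V(\pi_P;\theta_0)-V(\hat\pi;\theta_0)\big],\tag{1}$$
where the expectation is over all random variables, including $\mu_*$. The expected suboptimality of any learner is that of the oracle plus its excess. These two parts correspond to the task term and the hyper-parameter term.

## 3 Algorithm

We first express the oracle through the moments of the task prior, and then estimate these moments.

### 3.1 Moment Expansion of the Oracle

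Let $S_s=\sigma^2I_n+\Phi_s\Sigma_0\Phi_s^\top$, $W_s=S_s^{-1/2}\Phi_s$, and $Z_s=S_s^{-1/2}Y_s$. Then
$$Z_s=W_s(\mu_*+\xi_s)+\varepsilon_s,\qquad\varepsilon_s\sim\mathcal N(0,I_n),$$
where $\varepsilon_s$ is independent of $(W_s,\mu_*,\xi_s)$. The matrix $W_s$ has row space $L_s$ and operator norm at most $w=\sqrt n/\sigma$.

Let $A=I_d-\Sigma_0W_0^\top W_0$. This matrix is invertible because $\det A=\det(\sigma^2S_0^{-1})$. Gaussian conditioning gives $\mathbb E[\theta_0\mid\mu_*,\xi_0,Z_0]=A(\mu_*+\xi_0)+\Sigma_0W_0^\top Z_0$.

Fix $\mu_*$ and any center $c\in\mathbb R^d$. Put $u=\mu_*+\xi_0-c$, $z=Z_0-W_0c$, and $e(y,z)=\exp(y^\top z-\|y\|^2/2)$. By Bayes' rule,
$$\eta=c+\Sigma_0W_0^\top z+A\,\frac{g(z)}{f(z)},\qquad f(z)=\mathbb E_u[e(W_0u,z)],\quad g(z)=\mathbb E_u[u\,e(W_0u,z)].\tag{2}$$
The Hermite tensors $H_k(z)\in\mathbb S^k(\mathbb R^n)$ are defined by $e(y,z)=\sum_k\langle y^{\otimes k},H_k(z)\rangle/k!$. With $M_k=\mathbb E_u[u^{\otimes k}]$,
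$$f=\sum_{k\ge0}\frac{\langle W_0^{\otimes k}M_k,H_k\rangle}{k!},\qquad g=\sum_{k\ge1}\frac{\langle(I_d\otimes W_0^{\otimes(k-1)})M_k,H_{k-1}\rangle}{(k-1)!},\tag{3}$$
where the second pairing contracts the last $k-1$ indices.

### 3.2 Moment Regression

The Hermite tensor $H_k(Z_s-W_sc)$ is an unbiased observation of $W_s^{\otimes k}M_k$. This suggests one linear regression for each order $k$.

**Algorithm 1: MomentOPO.**

1. Let $m'=\lfloor m/2\rfloor$ and $c=\big(\sum_{s=1}^{m'}W_s^\top W_s\big)^+\sum_{s=1}^{m'}W_s^\top Z_s$.
2. Let $k_{\max}$ be the smallest integer with $k_{\max}!\ge m^2$. For $1\le k\le k_{\max}$, compute
$$\hat M_k=\Big(k!\,I+\sum_{s>m'}(W_s^\top W_s)^{\otimes k}\Big)^{-1}\sum_{s>m'}(W_s^\top)^{\otimes k}H_k(Z_s-W_sc).$$
3. Define $\hat f$ and $\hat g$ by substituting $\hat M_k$ in (3), with $\hat M_0=1$ and $\hat M_k=0$ for $k>k_{\max}$.
4. Let $z=Z_0-W_0c$ and $\hat N=(c+\Sigma_0W_0^\top z)\hat f(z)+A\hat g(z)$. Output $\hat\pi(x)\in\arg\max_a\phi(x,a)^\top\hat N$.

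A greedy policy is unchanged by positive scaling, so the algorithm never divides by an estimated density. It uses none of $\nu$, $R$, $\mu_q$, or $\Sigma_q$. Since $k_{\max}=O(\log m/\log\log m)$, it takes $m^{1+o(1)}$ arithmetic operations for fixed $d$ and $n$.

## 4 Minimax Analysis

For $k\ge1$, define the following linear maps on $\mathbb S^k(\mathbb R^d)$:
$$\Lambda_k=\mathbb E\big[(W_1^\top W_1)^{\otimes k}\big],\qquad\bar\Sigma_k=(k!\,I+m\Lambda_k)^{-1},\qquad F_k=\Pi A\otimes W_0^{\otimes(k-1)}.$$
The map $\Lambda_k$ measures what a logged task reveals about the $k$-th moment, and $F_k$ extracts the part of that moment that the decision needs. The *lifted variance* is
$$v_m=\max_{k\ge1}v_{m,k},\qquad v_{m,k}=\lambda_1(F_k\bar\Sigma_kF_k^\top)=\max_{T\ne0}\frac{\|F_kT\|^2}{k!\,\|T\|^2+m\,\mathbb E\|W_1^{\otimes k}T\|^2}.\tag{4}$$

The first order is familiar. Let $G_s=\sigma^{-2}\Phi_s^\top\Phi_s$. Then $A=(I_d+\Sigma_0G_0)^{-1}$, and $W_s^\top W_s=(\Sigma_0+G_s^{-1})^{-1}$ when $G_s$ is invertible. Hence $A\bar\Sigma_1A^\top$ is the population version of the hyper-parameter part of the posterior covariance in HierOPO, with $I_d$ in place of $\Sigma_q$. The higher orders account for the unknown shape.

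By *the model* we mean $d,n,|\mathcal A|,\sigma,R,\Sigma_0,\mu_q,\Sigma_q,\Phi_0$, and the law of the features at deployment. It does not include $\nu$.

**Theorem 1.** *Let $\kappa_m$ be the smallest integer $k\ge1$ with $k!\ge1/v_m$. For every logging distribution $\nu$ and every $m\ge2$,*
$$C_1^{-\kappa_m}\,v_m\ \le\ \mathcal R_m\ \le\ C_2^{\kappa_m}\,v_m,$$
*where $C_1\geq 1$ depends only on the model, and $C_2\geq 1$ depends only on the model and $\Lambda_1$. MomentOPO attains the upper bound. The lower bound holds even for learners that know $\nu$ and $\mu_*$.*

As $v_m\to0$, we have $\kappa_m\sim\log(1/v_m)/\log\log(1/v_m)$. Thus $\mathcal R_m=v_m^{1+o(1)}$, however slowly $v_m$ decays.

*Proof.* The upper bound is proved in Appendix A.2. We bound the error of each regression by $\bar\Sigma_k$, and show that the hyper-prior makes the loss quadratic in this error. The lower bound is proved in Appendix A.3. We turn a maximizer in (4) into two shapes that the logs cannot distinguish, and show that their oracles disagree. ∎

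## 5 Coverage Analysis

We now determine when $v_m$ vanishes. Let
$$\mathcal I=\{\text{polynomials }p\text{ on }\mathbb R^d:\ \text{almost surely, }p=0\text{ on }L_1\}.$$
This is an ideal, and it contains the homogeneous parts of each of its elements.

**Definition.** The target has *tangent coverage* if $b^\top\nabla p(t)=0$ for all $p\in\mathcal I$, $t\in L_0$, and $b\in D$.

Geometrically, $L_0$ lies in the variety cut out by $\mathcal I$, and $D$ lies in the Zariski tangent space of this variety at every point of $L_0$. The reason is as follows. The logs reveal the Laplace transform of the task prior along the logged subspaces, and hence on the variety. The oracle needs the derivatives of this transform on $L_0$ in the directions $D$. Only tangential derivatives are determined.

**Theorem 2.** *For every $\nu$, tangent coverage implies $\mathcal R_m\to0$. Without tangent coverage, $\inf_m\mathcal R_m>0$.*

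*Proof.* Appendix A.4 shows that both tangent coverage and $v_m\to0$ are equivalent to $\ker\Lambda_k\subseteq\ker F_k$ for all $k$. ∎

For a broad class of features, this qualitative condition already yields a nearly parametric rate.

**Assumption 1.** There are polynomial maps $\Psi_1,\dots,\Psi_J:\mathbb R^p\to\mathbb R^{n\times d}$, a random vector $\omega\in\mathbb R^p$ with a density, and a random index $j$, such that $\Psi_j(\omega)\sim\nu$. The index may depend on $\omega$ arbitrarily.

The assumption holds when there are finitely many contexts. It also holds when the contexts of a task have a joint density and $\phi(\cdot,a)$ is polynomial on each of finitely many pieces, as for linear, bilinear, and ReLU network features. It does not restrict the logging policies, which only affect the index.

**Theorem 3.** *Under Assumption 1, either tangent coverage fails and $\inf_m\mathcal R_m>0$, or it holds and*
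$$\mathcal R_m=\frac1m\exp\Big(O\Big(\frac{\log m}{\log\log m}\Big)\Big).$$
*The implied constant depends on the model and $\nu$.*

*Proof.* Appendix A.5 strengthens the inclusion of kernels to $F_k^\top F_k\preceq C^k\Lambda_k$. The argument does not require the variety to be smooth along $L_0$. ∎

### 5.1 Discussion

Under Assumption 1, the amount of exploration does not affect the exponent. If the target is covered, then logs confined to a narrow cone of features give the same exponent as uniform exploration. Poor exploration costs a factor $C^k$ at order $k$, and only orders up to $O(\log m/\log\log m)$ matter.

The rate is $1/m$ rather than $1/\sqrt m$ because the hyper-prior makes near-ties between actions unlikely. Hong et al. (2022) bound a posterior quantile for a fixed dataset, whereas (1) is an expectation, so the two exponents refer to different criteria.

Our constants are not optimized and can be large in $d$, $n$, and $R/\sigma$. The results describe the regime of many short tasks.

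## 6 Related Work

**Bayesian off-policy learning.** Our model extends that of Hong et al. (2022). Aouali et al. (2025) study expected suboptimality under known structured Gaussian priors and observe that greedy policies are optimal for it. Konobeev et al. (2021) give matching design-dependent bounds for meta-learning in regression with a Gaussian task prior. These works do not learn the shape of the prior.

**Empirical Bayes.** Competing with an oracle that knows the prior goes back to Robbins (1956). When each parameter is observed in all directions, Soloff et al. (2025) obtain squared-error regret of order $1/m$ up to logarithms, a smaller factor than ours. Song et al. (2026) prove regret consistency in panel models under a full-rank condition. Jiang and Guntuboyina (2021) estimate the conditional density in mixtures of regressions at a nearly parametric rate, at the logged design. Coey and Hung (2022) obtain $1/m$ regret for selection with parametric priors. Estimating mixture moments with Hermite polynomials is standard (Wu and Yang, 2020).

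**Random coefficients.** Moment methods for these models go back to Beran and Hall (1992). The link between identification and polynomials that vanish on the observed directions is known (Cuesta-Albertos et al., 2007; see also Gaillac and Gautier, 2021). Two works are closest to ours. Botosaru and Powell (2026) study which moments are identified from the row spaces of short panels. Gaillac (2024) estimates posterior means of random coefficients, with a rate-optimal estimator for continuous regressors. To our knowledge, neither the tangent condition nor a minimax rate for arbitrary rank-deficient design distributions has appeared before.

## 7 Examples

### 7.1 Coverage

**Multi-armed bandits.** Let $\phi(x,a)=e_a$, and let $B$ be the set of arms pulled in the target task. *Tangent coverage holds if and only if, for every arm $a$, a logged task pulls all arms in $B\cup\{a\}$ with positive probability.*

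To see this, note that $\mathcal I$ is spanned by the monomials whose variables are almost surely not all pulled together. Under the stated condition, each such monomial has two distinct variables outside $B$, so its gradient vanishes on $L_0$. If the condition fails for $a$, then $p=\prod_{i\in B\cup\{a\}}t_i\in\mathcal I$. At a generic point of $L_0$, the gradient of $p$ is not a multiple of the all-ones vector, so it is not orthogonal to $D$.

Thus pulling every arm in some task is not enough. On the other hand, no task needs to pull all arms, so the prior need not be identified.

**One spare observation.** Let the $n$ rows of a logged design be i.i.d., with a support whose span contains $D$. *Every target with at most $n-1$ observations from this support is covered.* Indeed, by continuity, each $p\in\mathcal I$ vanishes on $L_0+\mathbb Rx$ for every $x$ in the support. So $x^\top\nabla p=0$ on $L_0$. The first example shows that $n-1$ cannot be replaced by $n$. This parallels the missing last moment in the binomial problem of Robbins (1956).

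**Bilinear features.** Let $n=1$, and let the logged feature be $x\otimes y$, where context $x$ and item $y$ have a joint density. Then $\mathcal I$ is the ideal of the matrices of rank at most one. A target that observed $x_0\otimes y_0\neq0$ is covered exactly when $D$ lies in the tangent space $\{x_0\otimes y+x\otimes y_0\}$. Other users teach us how to rank new items in the same context, but in general not in a new context.

### 7.2 Rates

**Proposition 4.** *Let $\sigma=1$, $\Sigma_0=0$, and $\Phi_0=I_d$, and let the features at deployment be $0,e_1,\dots,e_d$. Let each logged task have one observation, with feature $\psi$.*

*(a) Let $\psi=(1,X)/2$, with $X$ uniform on $[0,\delta]$. Then Assumption 1 and tangent coverage hold. For small enough $\delta$, there is $c>0$ such that $\mathcal R_m\ge m^{-1}\exp(c\log m/\log\log m)$ for all large $m$.*

*(b) Let $x_0,x_1,\ldots=0,\frac12,\frac14,\frac34,\frac18,\dots$ list the dyadic rationals in $[0,1)$ by denominator. Let $\psi=(1,x_j)/2$ with probability proportional to $(j!)^{-\beta}$, where $\beta>0$. Then $\mathcal R_m=m^{-1/(1+\beta)+o(1)}$.*

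*(c) Let $\psi=(1,X,e^X)/4$, with $X$ uniform on $[-1,1]$. Then $\mathcal R_m\to0$, but $\mathcal R_m=m^{-o(1)}$.*

*Proof.* Each case is an evaluation of (4), carried out in Appendix A.6. ∎

Part (a) shows that the factor in Theorem 3 has the right order in general. Part (c) shows that Theorem 3 does not extend to analytic features.

## 8 Conclusions

We determined what other tasks contribute to off-policy learning when the task prior is unknown. Tangent coverage decides whether they can match the knowledge of the prior, and the lifted variance decides how many tasks are needed. For the design of logging policies, the actions that matter should be tried together with the ones that users typically see, within the same task.

We assumed bounded shapes, Gaussian noise, and designs that do not depend on rewards. Adaptive logging and the sharp dependence on $d$ and $n$ remain open.

## A Appendix

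We write $v=v_m$ and $\kappa=\kappa_m$. The constant $C\ge1$ may change between occurrences and never depends on $m$, $k$, or $P$. In A.1 and A.3 it depends only on the model. In A.2 it may also depend on $\Lambda_1$, and in A.5 and A.6 on $\nu$.

### A.1 Preliminaries

Let $\gamma=\mathcal N(0,I_n)$, and let $\|\cdot\|_2$ and $\|\cdot\|_4$ be the norms of $L^2(\gamma)$ and $L^4(\gamma)$. We use standard facts about Hermite tensors (Janson, 1997, Chapters 3 and 5). First, $\mathbb E H_k(y+\varepsilon)=y^{\otimes k}$ for $\varepsilon\sim\gamma$. Second, if $\varphi=\sum_k\langle B_k,H_k\rangle/k!$ with symmetric $B_k$, then orthogonality and hypercontractivity give
$$\|\varphi\|_2^2=\sum_k\frac{\|B_k\|^2}{k!},\qquad\|\varphi\|_4\le\sum_k\frac{3^{k/2}\|B_k\|}{\sqrt{k!}}\le\Big(2\sum_k\frac{6^k\|B_k\|^2}{k!}\Big)^{1/2}.\tag{5}$$
These extend to vector-valued $\varphi$, by applying $\|\sum_i\varphi_i^2\|_2\le\sum_i\|\varphi_i\|_4^2$ to each degree.

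We also use the following bound. If $j\ge1$ and $j!\ge1/x$, then splitting the sum at $j$ and using $k!\ge j!\,(k-j)!$ gives
$$\sum_{k\ge1}C^k\min\{x,1/k!\}\le(j+e^C)\,C^j\,x.\tag{6}$$

Let $u_{m,k}=\lambda_1\big(W_0^{\otimes k}\bar\Sigma_k(W_0^\top)^{\otimes k}\big)$. This is (4) with $W_0^{\otimes k}$ in place of $F_k$, and it governs the estimation of $f$.

**Lemma 5.** *We have $\max\{u_{m,k},v_{m,k}\}\le C^k/k!$, $\ v\ge1/(Cm)$, and $u_{m,k}\le Ck^3v$.*

*Proof.* The first claim follows from $\bar\Sigma_k\preceq I/k!$. The second follows from $\bar\Sigma_1\succeq I/(1+mw^2)$ and $\Pi A\ne0$. Together they show that the maximum over $k$ in (4) is attained.

For the third claim, fix a unit vector $b_0\in D$, and let $b=A^\top b_0\ne0$ and $\ell=b/\|b\|^2$. Write $T(b)$ for the contraction of one index of $T$ with $b$. Then $\|W_0^{\otimes(k-1)}T(b)\|\le\|F_kT\|$.

Take $T\in\mathbb S^k(\mathbb R^d)$ whose denominator in (4) equals $1$, and let $T'=\mathrm{sym}(\ell\otimes T)$. The denominator of $T'$ at order $k+1$ is at most $\|\ell\|^2\max\{k+1,w^2\}$. Differentiating $q_{T'}(t)=(\ell^\top t)\,q_T(t)$ along $b$ gives
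$$(k+1)\,T'(b)=T+k\,\mathrm{sym}(\ell\otimes T(b)).$$
Therefore $\|W_0^{\otimes k}T\|\le(k+1)\|F_{k+1}T'\|+kw\|\ell\|\,\|F_kT\|\le Ck^{3/2}\sqrt v$. ∎

Let $h(y)=\max_\pi V(\pi;y)=\mathbb E\max_a\phi(X,a)^\top y$. This function is convex and Lipschitz. Let $\mathrm{gap}(\pi;y)=h(y)-V(\pi;y)$, which lies in $[0,2\|y\|]$. Given $\mu_*$ and $Y_0$, the parameter $\theta_0$ is independent of the logged tasks. So the expectation in (1) equals $\mathbb E\,\mathrm{gap}(\hat\pi;\eta)$.

### A.2 Proof of the Upper Bound in Theorem 1

The first lemma is the usual argument for plug-in rules (Audibert and Tsybakov, 2007), with the margin supplied by the hyper-prior.

**Lemma 6.** *Fix $\zeta\in\mathbb R^d$ and $\rho\ge0$, and let $y=\mu_*+\zeta$. Let $\pi$ be greedy for a random vector $\hat y$ that satisfies $\|\Pi(\hat y-y)\|\le(1+\|\mu_*\|)\rho$. Then $\mathbb E\,\mathrm{gap}(\pi;y)\le C\rho^2$.*

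*Proof.* Fix a context whose feature differences lie in $D$. Let $b$ be the feature of the best action for $y$ minus that of the chosen action. The loss is $b^\top y\ge0$, while $b^\top\hat y\le0$. So $b^\top y\le\|b\|(1+\|\mu_*\|)\rho$.

There are at most $|\mathcal A|^2$ candidates for $b$, each of norm at most $2$. It therefore suffices to bound, uniformly over unit vectors $b$,
$$\mathbb E\big[\,|b^\top y|\;\mathbb 1\{|b^\top y|\le(1+\|\mu_*\|)\rho\}\big].$$
On the shell $j-1\le\|\mu_*\|<j$, the integrand is at most $(j+1)\rho$. It vanishes outside a slab whose intersection with the shell has volume at most $2(j+1)\rho\,(2j)^{d-1}$. The density of $\mu_*$ on the shell is at most $Ce^{-j^2/C}$. Summing over $j\geq 1$ proves the claim. ∎

The second lemma uses the exchangeability argument of Mourtada and Rosasco (2022).

**Lemma 7.** *Let $X_1,X_2,\dots$ be i.i.d. $N\times N$ matrices with $0\preceq X_i\preceq BI$. Let $\lambda>0$ and $\Gamma_r=\lambda I+\sum_{i\le r}X_i$. Then $\mathbb E[\Gamma_r^{-1}]\preceq(2+B/\lambda)N\,(\mathbb E\Gamma_r)^{-1}$.*

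*Proof.* We have $\Gamma_{r+1}\preceq(1+B/\lambda)\Gamma_r$. By exchangeability, $\mathbb E\,\mathrm{tr}(\Gamma_{r+1}^{-1}X_{r+1})\le N/(r+1)$. Hence
$$\mathrm{tr}\big(\mathbb E[\Gamma_r^{-1}]\,\mathbb E\Gamma_r\big)=\lambda\,\mathbb E\,\mathrm{tr}\,\Gamma_r^{-1}+r\,\mathbb E\,\mathrm{tr}(\Gamma_r^{-1}X_{r+1})\le(2+B/\lambda)N.$$
This trace bounds the largest eigenvalue of $(\mathbb E\Gamma_r)^{1/2}\,\mathbb E[\Gamma_r^{-1}]\,(\mathbb E\Gamma_r)^{1/2}$. ∎

**Step 1: Centering.** Let $U$ be the range of $\Lambda_1$, so that $L_s\subseteq U$ almost surely for $s\ge1$.

If $L_0\not\subseteq U$, then some $T\perp U$ has $W_0T\ne0$, and $u_{m,1}\ge1/C$. If $L_0\subseteq U$ and $D\not\subseteq U$, then some $T\perp U$ has $F_1T=\Pi T\ne0$. In both cases $v\ge1/C$, by Lemma 5 and (4). The bound is then trivial, since the excess is at most $2\mathbb E\|\eta\|\le C$. So we assume $L_0+D\subseteq U$.

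Let $\Gamma=\sum_{s=1}^{m'}W_s^\top W_s$ and $c'=\Gamma^+\sum_{s=1}^{m'}W_s^\top(W_s\xi_s+\varepsilon_s)$. Let $\Omega$ be the event that $\Gamma$ has range $U$ and $\|c'\|\le R+1$.

Let $\lambda$ be the smallest positive eigenvalue of $\Lambda_1$. By Chebyshev's inequality, with probability at least $1-C/m$, both $\Gamma-m'\Lambda_1$ and $\sum_{s=1}^{m'}W_s^\top(W_s(\xi_s-\mathbb E\xi_s)+\varepsilon_s)$ have norm at most $m'\lambda/2$. This implies $\Omega$. Since $\Omega$ is independent of $\eta$, its complement contributes at most $C/m\le Cv$ to the excess.

On $\Omega$, the centers $c$ and $\mu_*+c'$ differ by a vector in $U^\perp$, which is annihilated by $\Pi$ and by all $W_s$. In particular,
$$Z_s-W_sc=W_s(\xi_s-c')+\varepsilon_s.$$
We apply (2) with center $\mu_*+c'$, so that $f$, $g$, and $M_k$ refer to $u=\xi_0-c'$, which has norm at most $2R+1$. We obtain
$$\big\|\Pi\big(\hat N/f(z)-\eta\big)\big\|\le C(1+\|\mu_*\|)\,\rho,\qquad\rho=\frac{(1+\|z\|)\,|\hat f(z)-f(z)|+\|\Pi A(\hat g(z)-g(z))\|}{f(z)}.$$
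The event $\Omega$, the vector $\eta-\mu_*$, and the value of $\rho$ on $\Omega$ are functions of $(W_s,\xi_s,\varepsilon_s)_{s\ge0}$, which is independent of $\mu_*$. The policy $\hat\pi$ is greedy for $\hat N/f(z)$. Applying Lemma 6 conditionally,
$$\mathbb E\,\mathrm{gap}(\hat\pi;\eta)\le Cv+C\,\mathbb E[\rho^2\mathbb 1_\Omega].\tag{7}$$

**Step 2: Regression error.** From now on we condition on the first $m'$ tasks and assume that $\Omega$ holds. For $s>m'$ and given $W_s$, the tensor $H_k(Z_s-W_sc)$ has mean $W_s^{\otimes k}M_k$. Its covariance is at most $C^kk!\,I$. Indeed, for $\|y\|\le w(2R+1)$, the Cauchy–Schwarz inequality and (5) give
$$\mathbb E\langle B,H_k(y+\varepsilon)\rangle^2=\int\langle B,H_k(z)\rangle^2e(y,z)\,\gamma(dz)\le3^kk!\,\|B\|^2e^{\|y\|^2/2}.$$

Let $\Gamma^{(k)}$ be the operator inverted in Algorithm 1. Then $\Gamma^{(k)}(\hat M_k-M_k)$ equals $-k!\,M_k$ plus a sum of terms that are independent and centered given the designs. Since $\|M_k\|\le C^k$, its conditional second moment matrix is at most
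$$C^k(k!)^2I+C^kk!\sum_{s>m'}(W_s^\top W_s)^{\otimes k}=C^kk!\,\Gamma^{(k)}.$$
We apply Lemma 7 with $N\le d^k$, $B=w^{2k}$, $\lambda=k!$, and $r=m-m'\ge m/2$. It gives
$$\mathbb E\big[(\hat M_k-M_k)(\hat M_k-M_k)^\top\big]\preceq C^kk!\;\mathbb E\big[(\Gamma^{(k)})^{-1}\big]\preceq C^kk!\,\bar\Sigma_k.$$
Taking traces and using Lemma 5, for $k\le k_{\max}$,
$$\frac1{k!}\,\mathbb E\Big[\|W_0^{\otimes k}(\hat M_k-M_k)\|^2+\|F_k(\hat M_k-M_k)\|^2\Big]\le C^k\min\{v,1/k!\}.\tag{8}$$
For $k>k_{\max}$, the left side is at most $C^k/k!\le C^k/(m\sqrt{k!})$.

**Step 3: Summation.** The vector $z$ is independent of the estimates $\hat M_k$ and has density $f$ with respect to $\gamma$. Moreover, $f(z)\ge e^{-C(1+\|z\|)}$. By the Cauchy–Schwarz inequality, (3), (5), and (8),
$$\mathbb E\rho^2\le C\,\mathbb E\Big[\|\hat f-f\|_4^2+\|\Pi A(\hat g-g)\|_4^2\Big]\le\sum_{k\ge1}C^k\min\{v,1/k!\}+\frac Cm.$$
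By (6) and Lemma 5, this is at most $C^\kappa v$. Together with (7), this proves the upper bound. ∎

### A.3 Proof of the Lower Bound in Theorem 1

We first show that averaging over the hyper-prior makes $h$ curved along $D$.

**Lemma 8.** *The function $\bar h(\zeta)=\mathbb E\,h(\mu_*+\zeta)$ satisfies $\nabla^2\bar h(\zeta)\succeq C^{-1}e^{-C\|\zeta\|^2}\,\Pi$.*

*Proof.* The distributional Hessian of the convex function $h$ is a positive semi-definite matrix-valued measure. If $p_q$ is the density of $\mu_*$, then $\nabla^2\bar h(\zeta)=\int p_q(x-\zeta)\,\nabla^2h(dx)$. Since $p_q(x-\zeta)\ge C^{-1}e^{-C\|\zeta\|^2}p_q(x)^2$, it suffices to show that the kernel of $\Theta=\int p_q(x)^2\,\nabla^2h(dx)$ is orthogonal to $D$.

If $y^\top\Theta y=0$, then the measure $\partial_y^2h$ is zero. So $h$ is affine on every line parallel to $y$, and
$$0=h(y)+h(-y)=\mathbb E\max_{a,a'}\,(\phi(X,a)-\phi(X,a'))^\top y.$$
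Hence $y\perp D$. ∎

Let $k$ and $T$ attain the maximum in (4), normalized so that
$$k!\,\|T\|^2+m\,\mathbb E\|W_1^{\otimes k}T\|^2=1,\qquad\|F_kT\|^2=v.$$
By Lemma 5, $\|W_0^{\otimes k}T\|^2\le Ck^3v$ and $k!/\kappa!\le C^k$. If $k\ge2\kappa$, then $k!/\kappa!\ge(k/2)^{k/2}$, which forces $k\le2C^2$. So $k\le C\kappa$ in all cases, and it suffices to prove $\mathcal R_m\ge C^{-k}v$.

**Step 1: Two shapes.** Let $\alpha=R/(k\sqrt d)$, and let $\mathsf U$ be the uniform distribution on $[-\alpha,\alpha]^d$. Let $\mathsf U_i$ be the signed product measure obtained by replacing the $i$-th factor of $\mathsf U$ with $(\delta_\alpha-\delta_{-\alpha})/(2\alpha)$. Then $|\mathsf U_i|$ has mass $1/\alpha$, and the Laplace transform of $\mathsf U_i$ is $t_i$ times that of $\mathsf U$. For $\tau>0$ to be chosen, let
$$\Delta=\frac\tau{\sqrt{k!}}\sum_{i_1,\dots,i_k}T_{i_1\dots i_k}\,\mathsf U_{i_1}*\dots*\mathsf U_{i_k}.$$
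This signed measure has total mass zero and is supported on the ball of radius $R$. Since $k^k\le e^kk!$,
$$|\Delta|(\mathbb R^d)\le\tau d^{k/2}\alpha^{-k}/k!\le C^k\tau.\tag{9}$$
We require the right side to be at most $1/2$. Define
$$P_0=|\Delta|+\big(1-|\Delta|(\mathbb R^d)\big)\delta_0,\qquad P_\pm=P_0\pm\Delta.$$
These are admissible shapes, and each puts mass at least $1/2$ at the origin.

The Laplace transform of $\Delta$ is $\tau q_T(t)/\sqrt{k!}$ times that of $\mathsf U^{*k}$. Let $B_i$ be the $i$-th moment tensor of $\mathsf U^{*k}$, so $\|B_i\|\le R^i$. The moment tensors $\Delta_j$ of $\Delta$ vanish for $j<k$, and
$$\Delta_j=\frac\tau{\sqrt{k!}}\,\frac{j!}{(j-k)!}\,\mathrm{sym}(T\otimes B_{j-k})\qquad(j\ge k).$$
Using $j!\le2^jk!\,(j-k)!$, for any $W$ with operator norm at most $w$,
$$\frac{\|W^{\otimes j}\Delta_j\|}{\sqrt{j!}}\le\frac{C^j\tau\,\|W^{\otimes k}T\|}{\sqrt{(j-k)!}},\qquad\frac{\|F_j\Delta_j\|}{\sqrt{(j-1)!}}\le\frac{C^j\tau\,\big(\|F_kT\|+\|W_0^{\otimes k}T\|\big)}{\sqrt{(j-k)!}}.$$
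For the second bound, $\mathrm{sym}$ is an average over permutations of indices, and in each term $\Pi A$ acts on an index of either $T$ or $B_{j-k}$.

Let $f_\Delta,g_\Delta$, $f_0,g_0$, and $f_\pm,g_\pm$ be the integrals in (2) with respect to $\Delta$, $P_0$, and $P_\pm$. A superscript $W$ means that $W_0$ is replaced by $W$. Summing over $j$ in (5),
$$\|f_\Delta^W\|_4\le C^k\tau\|W^{\otimes k}T\|,\qquad\|f_\Delta\|_4+\|\Pi Ag_\Delta\|_4\le C^k\tau\sqrt v.\tag{10}$$
Since $\Delta_k=\tau\sqrt{k!}\,T$, the term $j=k$ alone gives
$$\|\Pi Ag_\Delta\|_2\ge\tau\sqrt v.\tag{11}$$

**Step 2: The logs do not separate the shapes.** Fix $\mu_*$. Given $W_s=W$, the vector $Z_s-W\mu_*$ has density $f_\pm^W\ge1/2$ with respect to $\gamma$ under $P_\pm$. By (10), the $\chi^2$-divergence between the two laws of one logged task is at most
$$8\,\mathbb E\|f_\Delta^{W_1}\|_2^2\le C^k\tau^2/m.\tag{12}$$
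We require this to be at most $1/(2m)$. The Kullback–Leibler divergence between the two laws of all logged tasks is then at most $1/2$. By Pinsker's inequality, so is their total variation distance.

**Step 3: The oracles differ.** Let $z=Z_0-W_0\mu_*$. By (2), the posterior mean under $P_\pm$ is $\mu_*+\zeta_\pm(z)$, where $\zeta_\pm=\Sigma_0W_0^\top z+Ag_\pm/f_\pm$. Thus
$$\Pi(\zeta_+-\zeta_-)=\frac{2\,\Pi A(f_0\,g_\Delta-f_\Delta\,g_0)}{f_+f_-}.$$
Let $\mathcal B=\{\|z\|\le C'\sqrt k\}$, so that $\gamma(\mathcal B^c)\le2^{n/2}e^{-C'^2k/4}$. By (10),
$$\int_{\mathcal B^c}\|\Pi Ag_\Delta\|^2\,d\gamma\le C^k\tau^2v\,\gamma(\mathcal B^c)^{1/2}\le\tfrac34\tau^2v$$
for a constant $C'$ that depends only on the model. By (11), the norm of $\Pi Ag_\Delta$ in $L^2(\mathcal B,\gamma)$ is at least $\tau\sqrt v/2$.

On $\mathcal B$, we have $f_0\ge1/2$, $f_\pm\le C^k$, and $\|\zeta_\pm\|\le C\sqrt k$. We also have $\|g_0\|\le C^k\tau$ there, by (9), because the atom at the origin does not contribute to $g_0$. Therefore
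$$\|\Pi A(f_0g_\Delta-f_\Delta g_0)\|_{L^2(\mathcal B,\gamma)}\ge\big(\tfrac14-C^k\tau\big)\,\tau\sqrt v.\tag{13}$$
None of the constants so far depends on $\tau$. We choose $\tau=C_0^{-k}$, with $C_0$ large enough to meet the requirements after (9) and (12) and to make the bracket in (13) at least $1/8$. Then
$$\int_{\mathcal B}\|\Pi(\zeta_+-\zeta_-)\|^2\,d\gamma\ge C^{-k}v.\tag{14}$$

**Step 4: Loss.** Since $V(\pi;\cdot)$ is linear and at most $h$, every policy satisfies
$$\mathrm{gap}(\pi;y_+)+\mathrm{gap}(\pi;y_-)\ge h(y_+)+h(y_-)-2h\big(\tfrac{y_++y_-}2\big)\ge0.$$
A learner is a possibly randomized function of $\mu_*$, $z$, and the logged tasks. We add its excess under $P_+$ and under $P_-$, and bound both densities of the data from below by their minimum. By Step 2 and $f_\pm\ge1/2$,
$$2\mathcal R_m\ge\frac14\int_{\mathcal B}\Big[\bar h(\zeta_+)+\bar h(\zeta_-)-2\bar h\big(\tfrac{\zeta_++\zeta_-}2\big)\Big]\,d\gamma.$$
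By Lemma 8 and $\|\zeta_\pm\|\le C\sqrt k$, the integrand is at least $C^{-k}\|\Pi(\zeta_+-\zeta_-)\|^2$. Now (14) gives $\mathcal R_m\ge C^{-k}v$. ∎

### A.4 Proof of Theorem 2

The sequence $v_m$ is non-increasing. If it tends to zero, then so does $\mathcal R_m$ by Theorem 1. Otherwise $\kappa_m$ is bounded and $\inf_m\mathcal R_m>0$.

For fixed $k$, the operator $k!\,\bar\Sigma_k$ converges to the projection onto $\ker\Lambda_k$ as $m\to\infty$. Also, $v_{m,k}\le C^k/k!$ uniformly in $m$. Hence $v_m\to0$ if and only if
$$\ker\Lambda_k\subseteq\ker F_k\quad\text{for all }k\ge1.\tag{15}$$

Call a subspace $E$ *tangent* if $\partial_bp=0$ on $L_0$ for all $p\in\mathcal I$ and $b\in E$. We have $T\in\ker\Lambda_k$ exactly when $W_1^{\otimes k}T=0$ almost surely, that is, when $q_T\in\mathcal I$. We have $F_kT=0$ exactly when $\partial_bq_T=0$ on $L_0$ for all $b\in A^\top D$. So (15) says that $A^\top D$ is tangent, while tangent coverage says that $D$ is.

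Suppose that $E\ne\{0\}$ is tangent. Take a unit vector $b\in E$ and $p\in\mathcal I$. Then $(b^\top t)\,p\in\mathcal I$, and its derivative along $b$ is $p+(b^\top t)\,\partial_bp$. So $p=0$ on $L_0$, and its derivatives along $L_0$ vanish there too. Hence a nonzero subspace $E$ is tangent if and only if $E+L_0$ is.

Finally, $A^\top b-b\in L_0$ for every $b$, so $A^\top D+L_0=D+L_0$. Both $D$ and $A^\top D$ are nonzero, and the two conditions are therefore equivalent. ∎

### A.5 Proof of Theorem 3

Let $|p|_1$ be the sum of the absolute values of the coefficients of a polynomial $p$. The next lemma replaces a polynomial that is small on the logged features by one with small coefficients. Its weighted norm is a standard device from division theorems for power series.

**Lemma 9.** *Let $G_1,\dots,G_J:\mathbb R^N\to\mathbb R^d$ be polynomial maps. There is a constant $C$ with the following property. For every $k\ge1$ and every polynomial $q$ of degree at most $k$, there is a polynomial $\tilde q$ such that*
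$$\tilde q\circ G_j=q\circ G_j\ \text{ for all }j,\qquad|\tilde q|_1\le C^k\max_j|q\circ G_j|_1.$$

*Proof.* Let $\mathcal J\subseteq\mathbb R[x_0,x,t]$ be the ideal of polynomials that vanish at all points $(j,x,G_j(x))$. Fix a monic Gröbner basis of $\mathcal J$ for a lexicographic order in which $x_0$ and $x$ exceed $t$. Division by this basis leaves a remainder that depends only on the class modulo $\mathcal J$ (Cox et al., 2015, Chapter 2).

Let $\tilde q$ be the remainder of $q(t)$. A basis element whose leading monomial involves only $t$ lies in $\mathbb R[t]$. So $\tilde q\in\mathbb R[t]$. Since $\tilde q-q\in\mathcal J$, we have $\tilde q\circ G_j=q\circ G_j$.

Let $l_1,\dots,l_J$ be the Lagrange polynomials for the nodes $1,\dots,J$, and let $Q=\sum_jl_j(x_0)\,q(G_j(x))$. Then $Q-q\in\mathcal J$, so $\tilde q$ is also the remainder of $Q$. Moreover, $\deg Q\le Ck$ and $|Q|_1\le C\max_j|q\circ G_j|_1$.

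The basis is finite. So we can give the variables positive integer weights, namely decreasing powers of a large integer, such that the leading monomial of each basis element has strictly the largest weight. For $\lambda\ge1$, define a norm $|\cdot|_\lambda$ by multiplying the absolute value of each coefficient by $\lambda$ to the weight of its monomial, and summing. Fix $\lambda$ so large that in each basis element, the non-leading terms together have norm at most that of the leading monomial.

A division step replaces a monomial multiple of a leading monomial by the same multiple of the negated remaining terms. So it does not increase $|\cdot|_\lambda$. Hence
$$|\tilde q|_1\le|\tilde q|_\lambda\le|Q|_\lambda\le C^k|Q|_1.\qquad∎$$

We also use the Remez inequality of Brudnyi and Ganzburg (1973). If $B\subset\mathbb R^N$ is a convex body, $E\subseteq B$ has positive volume, and $p$ has degree at most $r$, then
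$$\sup_B|p|\le\big(4N\,\mathrm{vol}(B)/\mathrm{vol}(E)\big)^r\sup_E|p|.$$
Expanding $p$ in products of Chebyshev polynomials gives $|p|_1\le(2r+2)^N3^r\sup_{[-1,1]^N}|p|$. By Markov's inequality, $p^2$ is at most twice its average over $E$ on at least half of $E$. Combining these facts, for every bounded $E$ of positive volume and every $r\ge1$,
$$|p|_1^2\le C_E^{\,r}\int_Ep^2.\tag{16}$$

Now suppose that Assumption 1 and tangent coverage hold. Discard the indices of probability zero. For each remaining $j$, the law of $\omega$ restricted to the event that the index equals $j$ has a density. This density is at least $1/C$ on some bounded set $E_j$ of positive volume.

Let $G_j(\omega,y)=\Psi_j(\omega)^\top y$, and take any $T\in\mathbb S^k(\mathbb R^d)$. For $\|y\|\le1$, we have $|q_T(G_j(\omega,y))|\le\|\Psi_j(\omega)^{\otimes k}T\|$. We apply (16) on $E_j\times\{\|y\|\le1\}$ and use $\Phi_1=S_1^{1/2}W_1$ to get
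$$|q_T\circ G_j|_1^2\le C^k\,\mathbb E\|\Phi_1^{\otimes k}T\|^2\le C^k\,\mathbb E\|W_1^{\otimes k}T\|^2.$$

Let $\tilde q$ be given by Lemma 9 for $q=q_T$. Then $\tilde q-q_T\in\mathcal I$. Let $\tilde T$ be the symmetric tensor of the degree-$k$ part of $\tilde q$. Since $\mathcal I$ contains homogeneous parts, $\tilde T-T\in\ker\Lambda_k$. By (15) and $\|\tilde T\|\le|\tilde q|_1$,
$$\|F_kT\|^2=\|F_k\tilde T\|^2\le C^k\,\mathbb E\|W_1^{\otimes k}T\|^2.$$
So $v_{m,k}\le C^k\min\{1/m,1/k!\}$. By (6) and Lemma 5,
$$\frac1{Cm}\le v_m\le\frac1m\exp\Big(O\Big(\frac{\log m}{\log\log m}\Big)\Big),\qquad\kappa_m=O\Big(\frac{\log m}{\log\log m}\Big).$$
Theorem 1 now gives the rate. The other case is Theorem 2. ∎

### A.6 Proof of Proposition 4

Here $A=\Pi=W_0=I_d$. So
$$v_m=\max_{k\geq1}\frac1{k!+m\chi_k},\qquad\chi_k=\min_{\|T\|=1}\mathbb E\,q_T(\psi)^2.$$
In all three cases $\mathcal I=\{0\}$, so tangent coverage holds. In (c) this uses the linear independence of the functions $x^ie^{jx}$.

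**(a)** The tensor $e_2^{\otimes k}$ gives $\chi_k\le\delta^{2k}$. Let $k$ be the largest integer with $k!\le\sqrt m$, so $k\sim\log m/(2\log\log m)$. For large $m$, we have $v_m\ge\delta^{-2k}/(2m)$ and $\kappa_m\le3k$. Theorem 1 gives $\mathcal R_m\ge(C_1^3\delta^2)^{-k}/(2m)$. Since $C_1$ does not depend on $\nu$, any $\delta$ with $C_1^3\delta^2<1$ proves the claim.

**(b)** The polynomial $\prod_{j<k}(t_2-x_jt_1)$ vanishes at the first $k$ atoms, is bounded by $1$ at the others, and has a tensor of norm at least $1$. So $\chi_k\le C(k!)^{-\beta}$.

Conversely, $x_0,\dots,x_k$ are $1/(2k)$-separated. Each of their Lagrange polynomials has a denominator of absolute value at least $\min_i i!\,(k-i)!/(2k)^k\ge(4e)^{-k}$, and a numerator with $|\cdot|_1\le2^k$. Interpolation gives $\|T\|\le C^k\max_{j\le k}|q_T(1,x_j)|$, and thus $\chi_k\ge C^{-k}(k!)^{-\beta}$.

Orders with $k!>m$ contribute at most $1/m$ to $v_m$. For the others, $C^k=m^{o(1)}$. We always have $k!+m(k!)^{-\beta}\ge m^{1/(1+\beta)}$, and the first $k$ with $k!\ge m^{1/(1+\beta)}$ attains this within a factor $k+1$. So $v_m=m^{-1/(1+\beta)+o(1)}$, and Theorem 1 applies.

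**(c)** The space $\mathbb S^k(\mathbb R^3)$ has dimension $(k+1)(k+2)/2$. So for some unit tensor $T$, the entire function $x\mapsto q_T((1,x,e^x)/4)$ has a zero of order at least $k^2/2$ at the origin. This function is bounded by $2^k$ on the complex disc of radius $2$. By the Schwarz lemma, it is bounded by $2^{k-k^2/2}$ on $[-1,1]$.

For $k=2+\lceil\sqrt{\log_2m}\,\rceil$, this gives $m\chi_k\le1$, and so $v_m\ge1/(k!+1)=m^{-o(1)}$. Theorems 1 and 2 complete the proof. ∎
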